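\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\So}{\Sigma^{\circ}}
\newcommand{\zo}{z^{\circ}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pn}[1]{\lVert#1\rVert_{\diamond}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator*{\argmin}{argmin}

\title{Covariance selection beyond walk-summability:\\
a polynomial-time oracle bound under a pairwise condition number}
\author{Claude}
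\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance selection looks for a Gaussian Graphical Model (GGM) with few edges and a small KL divergence to the true distribution. Guarantees for efficient methods usually need a bounded condition number, or a structural constraint such as walk-summability. We replace both by one quantity, the \emph{pairwise condition number} $\kappa$. It is defined for every GGM, never exceeds the condition number, equals $1$ for walk-summable models, and can stay bounded far from both classes.

Given an upper bound on $\kappa$ and a budget of $D\ge p$ non-zero coefficients, our procedure runs in expected polynomial time, semidefinite programs being taken as solved exactly. Suppose that $n\ge\sqrt D\,\mathrm{poly}(\kappa,\log pn)$, which allows $n\ll p$. With high probability, its expected KL divergence is at most a constant times that of the best $D$-sparse precision matrix within a spectral factor $2$ of the true one, plus $\mathrm{poly}(\kappa,\log pn)\,D/n$. If the true matrix is $D$-sparse, the output has $\mathrm{poly}(\kappa,\log pn)\,D$ edges on average. Nothing is assumed on degrees, edge strengths or the shape of the graph. We also give sparse models with $\kappa\le7$ on which the graphical lasso and forward selection either fit poorly or use of order $p^2$ edges, even with the exact covariance and after refitting.
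\end{abstract}

\section{Introduction}
Conditional correlation networks summarise how $p$ measurements act on one another, and they often have to be inferred from $n<p$ subjects. In a GGM, the network is the sparsity pattern of the precision matrix $\Sigma^{-1}$. Since Dempster \cite{dempster}, the aim has been to find a sparse matrix that still describes the distribution well.

Two families of methods dominate. Local methods regress each variable on the others \cite{mb,ggmselect}. Global methods maximise an $l_1$-penalised likelihood \cite{yuanlin,glasso}. Lartigue et al.\ \cite{lartigue} compared them in terms of KL divergence and number of edges. They found the local graphs too sparse and the well-fitting global graphs too dense, and proposed a composite of nodewise exploration and likelihood-based selection. Their oracle bounds compare the selected graph with the others that were explored. This leaves the main question open: can an efficient procedure compete with \emph{all} sparse graphs?

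The difficulty comes from strongly correlated variables. When the eigenvalues of $\Sigma$ are bounded above and below, and $n$ is large enough, both families reach a squared error of order $D\log p/n$ for $D$ non-zero coefficients \cite{rothman,zhou}. Without that assumption, the same rate holds in squared total variation, for an estimator not known to be efficient \cite{dmr}. The graph can be recovered in time $p^{O(d)}$ if its degrees are at most $d$ and its edges are strong enough \cite{misra}. Under conditions of the same kind, polynomial time suffices for walk-summable models \cite{kkmm}, a class which contains trees and models with non-negative partial correlations \cite{mjw}. For the latter, with correlations bounded away from $1$, the sign-constrained MLE has a symmetrised KL divergence of order $p\sqrt{\log p/n}$ and does not adapt to sparsity \cite{soloff}. It can be sparsified afterwards \cite{spectral}.

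Walk-summability is fragile. It fails as soon as a variable depends appreciably on the \emph{difference} between two nearly identical ones, such as two measures of the same organ.

In this paper, we prove an oracle bound for a polynomial-time procedure in which the condition number is replaced by a pairwise condition number $\kappa$ (Theorem~\ref{thm}). The procedure needs an upper bound on $\kappa$, and $n\ge\sqrt D\,\mathrm{poly}(\kappa,\log pn)$ observations. It competes with every $D$-sparse matrix within a spectral factor $2$ of $\Sigma^{-1}$, at the rate $D/n$ up to a factor $\mathrm{poly}(\kappa,\log pn)$. This covers models on arbitrary graphs that are arbitrarily ill-conditioned and at KL divergence of order $p$ from every walk-summable model. We know of no earlier efficient guarantee of this order for such a class. We then show that the graphical lasso and forward selection fail within it (Proposition~\ref{prop}). The contribution is theoretical: our exponents are large, and we report no experiments.

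\section{Covariance selection with strongly correlated variables}
\subsection{Framework}
We observe $n$ independent draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge2$ and $\Sigma\succ0$. Their empirical covariance is $S$. A precision matrix $K$ is evaluated by
\[
\KL(K):=\KL\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,K^{-1})\big)=\tfrac12\big(\ip{\Sigma,K}-\log\det(\Sigma K)-p\big),
\]
where $\ip{A,B}=\tr(A^TB)$. We write $\norm v_A^2=v^TAv$, $\sym A=(A+A^T)/2$ and $L=\log(pn)$. A vector or matrix is $s$-sparse if it has at most $s$ non-zero entries. For $Q\succ0$ and a set $W$ of vertices, $Q^W:=((Q^{-1})_{WW})^{-1}$ is the marginal precision matrix, padded with zeros.

\subsection{The pairwise condition number}
A \emph{pair vector} is a $2$-sparse vector. Let $\W$ be the cone of sums $\sum_eu_eu_e^T$ over pair vectors $u_e$, known as matrices of factor width two \cite{factorwidth}. For $K\succ0$, we set
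\[
\kappa(K):=\min\{c\ :\ Q\preceq K\preceq cQ\text{ for some }Q\in\W\}.
\]
Approximations of this kind are used to precondition linear systems \cite{bhv,avron}. The following facts are immediate.
\begin{itemize}
\item $\kappa(K)$ is invariant under rescaling of the variables. It is at most the condition number of $K$, since $I\in\W$.
\item Walk-summable matrices belong to $\W$ \cite{mjw}, so they have $\kappa=1$.
\item If $K\preceq K'\preceq cK$, then $\kappa(K')\le c\,\kappa(K)$.
\item $\kappa(K+K')\le\max(\kappa(K),\kappa(K'))$. A walk-summable network of any strength can thus be added to a well-conditioned network with arbitrary signs.
\end{itemize}

In place of the $l_1$ norm, we use
\[
\pn v:=\min\Big\{\sum_i\norm{w_i}_S: v=\sum_iw_i\Big\},\qquad
\pn A:=\min\Big\{\sum_i\norm{w_i}_S\norm{w_i'}_S: A=\sum_iw_iw_i'^T\Big\},
\]
where $w_i,w_i'$ are pair vectors. A \emph{dual vector} of $r$ is an $f$ such that $f^Tr=\pn r$ and $|f^Tv|\le\pn v$ for all $v$. It is computed by a semidefinite program with one constraint per pair of vertices.

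\subsection{The composite algorithm}\label{sec:algo}
The inputs are $S$, $n$, a number $\kappa\ge1$ and an integer $D\ge p$. With absolute constants $C_0$ large and $c_0$ small, we set
\[
M=(C_0\kappa L)^{C_0},\quad \eps=11\sqrt{L/n},\quad \lambda=M^5\eps,\quad \theta=M^8\eps,\quad k=\lfloor c_0/(\kappa\eps^2)\rfloor,\quad h=\lceil\sqrt D\rceil.
\]
The algorithm is a projected descent on the likelihood, over the compact convex set
\[
\K:=\big\{K\succ0:\ \kappa(K)\le4\kappa,\ \ \ip{S,K}\le3\kappa p,\ \ \norm w_{K^{-1}}\le2\norm w_S\text{ for all pair vectors }w\big\}.
\]
At each iteration, the variables are merged into random nested clusters. Each cluster is given a sparse regression, and the part of the current matrix that these regressions do not explain is penalised. This uses two subroutines.

\paragraph{Elimination of $Q\in\W$, $Q\succ0$, with budget $H$.}
Start from $W=\{1,\dots,p\}$ and $P=I$. While $m:=|W|>HL$, write $Q^W=\sum_eu_eu_e^T$ with pair vectors (Lemma~\ref{lem:basic}), and define for $b\in W$
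\[
\sigma_b^2=1/Q^W_{bb},\qquad d_b(A)=\sum_{e:\,u_e(b)\ne0}\norm{u_e}_A^2,\qquad \phi_b=\sigma_bP^Te_b .
\]
The \emph{regular} vertices are those with $d_b(Q^{-1})\le2$ if there are at least $2m/L$ of them. Otherwise, they are those with $d_b(Q^{-1})\le2+16/L$. At most $H$ vertices are \emph{frozen} for this step, by any rule depending on the past. Draw $b$ uniformly among the regular unfrozen vertices, then $e$ with probability $\sigma_b^2u_e(b)^2$. With $w=u_e/u_e(b)$, replace $P$ by $(I-we_b^T)P$ and remove $b$ from $W$.

The support of $\phi_b$ is the cluster of $b$. Randomised elimination was used by Kyng and Sachdeva \cite{ks} to approximate Cholesky factors. Here the randomness goes into a change of variables, and the order is chosen to keep its variance bounded.

\paragraph{Regression of a vector $g$ at threshold $\vartheta$.}
If $\norm g_S^2>p$, return $z=g$. Otherwise, start from $U=\emptyset$. Repeatedly add to $U$ the two vertices that most decrease $\min\{\norm{g-z}_S^2:\operatorname{supp}z\subset U\}$. Stop when the best available decrease is below $\vartheta^2$, or after $k$ additions, and return the minimiser $z$.

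\medskip
Figure~\ref{fig} gives the full procedure. Its final rounding step is defined in Section~\ref{sec:round}.

\begin{figure}[ht]
\centering\fbox{\begin{minipage}{0.94\textwidth}
Take any $K_1\in\K$ (return $I$ if there is none). Let $\norm A_{(1)}=\norm{K_1^{-1/2}AK_1^{-1/2}}_F$.\\[2pt]
\textbf{For} $i=1,\dots,N:=p^4n^2$, with $K=K_i$:
\begin{enumerate}\itemsep0pt
\item Find $Q\in\W$ with $Q\preceq K\preceq4\kappa Q$. Set $G=S-K^{-1}$.
\item \emph{(Local.)} Run the elimination of $Q$ with budget $2h$. At each step, before the draw:
\begin{enumerate}\itemsep0pt
\item Freeze the $h$ regular vertices with the largest $d_b(S)$. Let $\alpha^2$ be the maximum of $1$ and of $d_b(S)$ over the other regular vertices.
\item For each $b\in W$, let $z_b$ be the regression of $g_b=K\phi_b$ at threshold $\alpha\theta$, and $r_b=g_b-z_b$.
\item Freeze the $h$ vertices with the largest $\pn{r_b}$. Let $\tau$ be the smallest of these $h$ values.
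\item Let $f_b$ be a dual vector of $r_b$ times $\min(1,\tau/\pn{r_b})$, with $f_b=0$ if $r_b=0$.\\
Add $\frac{\lambda\alpha}m\sum_{b\in W}\sym(\phi_bf_b^T)$ to $G$.
\end{enumerate}
\item \emph{(Global.)} $K_{i+1}=\argmin_{K'\in\K}\ \ip{G,K'}+\frac{p^3n}2\norm{K'-K}_{(1)}^2$.
\end{enumerate}
\textbf{Return} the rounding $\widehat K$ of a matrix drawn uniformly among $K_1,\dots,K_N$.
\end{minipage}}
\caption{Composite estimation with random clusters.}\label{fig}
\end{figure}

\section{Oracle bound on the whole procedure}
We compare $\widehat K$ with the best sparse approximation of the truth,
\[
\beta_D:=\min\big\{\KL(K):\ K\text{ is $D$-sparse},\ \tfrac12\Sigma^{-1}\preceq K\preceq2\Sigma^{-1}\big\}\in[0,\infty].
\]
The spectral constraint holds automatically when $\KL(K)\le1/11$. If the true graph has $s$ edges, then $\beta_{p+2s}=0$.

\begin{theorem}\label{thm}
There is an absolute constant $C$ such that the following holds. Let $\kappa(\Sigma^{-1})\le\kappa$, $D\ge p$ and $n\ge(C\kappa L)^C\sqrt D$. With probability at least $1-1/(pn)$ over the sample, $\widehat K$ is positive definite and
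\begin{align}
\E\,\KL(\widehat K)&\le C\beta_D+(C\kappa L)^C\,\frac Dn,\label{eq:kl}\\
\E\,\#\{\text{edges of }\widehat K\}&\le Cn\beta_D+(C\kappa L)^C\,D,\label{eq:edges}
\end{align}
where $\E$ is over the randomness of the algorithm. The algorithm uses an expected number, polynomial in $p$ and $n$, of arithmetic operations, random draws and semidefinite programs of polynomial size. These programs are taken as solved exactly.
\end{theorem}

For a graph with $O(p)$ edges and bounded $\kappa$, about $\sqrt p$ observations therefore suffice for a KL divergence of about $p/n$, up to logarithms. The degree of a hub may be much larger than $n$.

\begin{remark}
The order $D/n$ cannot be improved in general. Estimating $p$ independent variances already costs of order $p/n$. On any graph with $s$ edges and for $n\ge Cs$, the lower bound of \cite[Proposition 3.1]{dmr} and Pinsker's inequality give a risk of order at least $s/n$, on models with condition number at most $3$.
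\end{remark}

\section{The models missed by the classical methods}
Consider $q$ independent copies of the following block of $\ell+2$ variables, with $\ell\ge2$:
\[
X_a=\xi_0,\qquad X_{a'}=\xi_0+\nu\eta,\qquad X_i=\eta/\sqrt\ell+\xi_i\quad(1\le i\le\ell).
\]
Here $\eta,\xi_0,\dots,\xi_\ell$ are independent standard normal variables and $\nu>0$. The \emph{leaves} $X_i$ depend on the difference between the \emph{twins} $X_a,X_{a'}$. We have $p=q(\ell+2)$, and the graph has $q(2\ell+1)<2p$ edges.

We give the classical methods the exact covariance. The graphical lasso then minimises $\ip{\Sigma,K}-\log\det K+\rho\sum_{i\ne j}|K_{ij}|$, for $\rho>0$. Forward selection \cite{dempster} starts from the empty graph and repeatedly adds the edge that most increases the maximised likelihood.

\begin{proposition}\label{prop}
These models have $\kappa(\Sigma^{-1})\le7$. If $\nu$ is small enough in terms of $\ell$, then:
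\begin{enumerate}
\item[(i)] every positive definite $K\in\W$, and so every walk-summable model, has $\KL(K)\ge q/4$;
\item[(ii)] every graph on the path of the graphical lasso or of forward selection either has at least $q\binom\ell2$ edges, or supports only matrices with $\KL(K)\ge q/4$.
\end{enumerate}
\end{proposition}

With $\ell=2$, every walk-summable fit has KL divergence at least $p/16$, whereas Theorem~\ref{thm} gives $p/n$ up to logarithms. With $q=1$, both paths need of order $p^2$ edges to go below $1/4$. This is an exact instance of the choice between a poor fit and an unreadable graph that \cite{lartigue} observed for the graphical lasso.

\section{Conclusion}
We have shown that collinearity which can be explained by pairs of variables is no obstacle to efficient covariance selection, whatever the signs of the remaining interactions. The cost is polynomial in the pairwise condition number, once $n$ exceeds $\sqrt D$ by a factor of the same kind. We have not shown that either the polynomial dependence on $\kappa$ or the threshold $\sqrt D$ is necessary. Making the procedure practical is also left open.

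\section{Proofs of the main results}
We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le(C\kappa L)^Cy$, where $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ so large that $M\ge121L$ and that $M$ exceeds every factor hidden in a sign $\lessapprox$ below. We may assume that $n\ge M^{20}\sqrt D$. Then $L\ge4$, $k\ge1$, $\lambda\le1$, and
\begin{equation}\label{eq:size}
\eps^2\le M/n,\qquad \eps^2\sqrt D\le M^{-19}.
\end{equation}
Fix $Q_*\in\W$ with $Q_*\preceq\Sigma^{-1}\preceq\kappa Q_*$.

\subsection{Preliminary results}
The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, are within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Take $t^2=6mL$ and a union bound. With probability at least $1-1/(pn)$,
\begin{equation}\label{eq:event}
\norm{\Sigma_{UU}^{-1/2}(S-\Sigma)_{UU}\Sigma_{UU}^{-1/2}}_{\mathrm{op}}\le\eps\sqrt{|U|}\qquad\text{whenever }\eps^2|U|\le1 .
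\end{equation}
From now on the sample is fixed and satisfies \eqref{eq:event}. In particular,
\begin{equation}\label{eq:rip}
\tfrac12\norm v_\Sigma^2\le\norm v_S^2\le\tfrac32\norm v_\Sigma^2\ \text{ if $v$ is $\tfrac1{4\eps^2}$-sparse},\qquad |\ip{S-\Sigma,A}|\le4\eps\pn A\ \text{ for all }A .
\end{equation}
In the next lemma, (ii) is Maurey's sampling argument \cite{pisier}. The trace identity used in (iv) is Foster's theorem for electrical networks \cite{foster}.

\begin{lemma}\label{lem:basic}
(i) If $Q\in\W$ and $Q\succ0$, then $Q^W\in\W$ and $Q^W\preceq Q$.\\
(ii) For every $v$ and integer $t\ge1$, there is a random $2t$-sparse $v'$ with $\E v'=v$, $\pn{v'}\le\pn v$ and $\E\norm{v'-v}_\Sigma^2\le2\pn v^2/t$.\\
(iii) For every $v$, $\norm v_S\lesssim\norm v_\Sigma+\eps\pn v$.\\
(iv) If $v$ is $s$-sparse, then $\pn v\le\sqrt{2\kappa s}\,\norm v_\Sigma$.
\end{lemma}
\begin{proof}
(i) It suffices to remove one vertex $b$. With $w$ drawn as in the elimination, the terms of $Q$ that involve $b$ sum to $Q_{bb}\,\E ww^T$. The Schur complement subtracts $Q_{bb}(\E w)(\E w)^T$. This leaves $\frac12Q_{bb}\,\E(w-w')(w-w')^T$, with $w'$ an independent copy, and $w-w'$ is a pair vector.

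(ii) Take an optimal decomposition $v=\sum_iw_i$. Average $t$ independent copies of the vector equal to $\pn v\,w_i/\norm{w_i}_S$ with probability $\norm{w_i}_S/\pn v$.

(iii) Apply (ii) with $t=\lfloor1/(8\eps^2)\rfloor$. By \eqref{eq:rip}, $\norm v_S^2\le\E\norm{v'}_S^2\le\frac32(\norm v_\Sigma^2+2\pn v^2/t)$.

(iv) Let $U$ be the support of $v$, and $Q_*^U=\sum_eu_eu_e^T$. Then $v=\sum_e(u_e^TQ_*^{-1}v)\,u_e$. We have $\sum_e\norm{u_e}_S^2\le\frac32\ip{Q_*^U,Q_*^{-1}}\le\frac32s$ and $\sum_e(u_e^TQ_*^{-1}v)^2=v^TQ_*^{-1}v\le\kappa\norm v_\Sigma^2$. Cauchy--Schwarz concludes.
\end{proof}

\begin{lemma}\label{lem:elim}
For any freezing rule, the following hold after any given number of elimination steps.\\
(i) The columns of $P$ are $1$-sparse and supported in $W$, and $P$ fixes the vectors supported in $W$. The $\phi_b$ are non-zero and have disjoint supports.\\
(ii) Each vertex is drawn next with conditional probability at most $L/m$.\\
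(iii) $\E\,P^TQ^{-1}P\preceq CQ^{-1}$ and $\E\sum_{b\in W}\phi_b\phi_b^T\preceq CQ^{-1}$.
\end{lemma}
\begin{proof}
The matrix $I-we_b^T$ maps $e_b$ to a multiple of another basis vector of $W$, and fixes the other basis vectors. This gives (i).

Write $d_b=d_b(Q^{-1})$. Then $\sum_bd_b\le2\ip{Q^W,Q^{-1}}=2m$. Fewer than $m/L$ vertices are frozen. So in the first case of the definition of regular vertices, at least $m/L$ are available. In the second case,
\[
\sum_b(d_b-2)_+\le\sum_b(2-d_b)_+\le4m/L .
\]
At most $m/4$ vertices are then irregular, and at least $m/2$ are available. This gives (ii).

Fix $v$ and let $x=Pv$. Given $b$, we have $\E w=\sigma_b^2Q^We_b$ and $\E\norm w_{Q^{-1}}^2=\sigma_b^2d_b$. Since $x$ is supported in $W$,
\[
\E\big[\norm{x-x_bw}_{Q^{-1}}^2\,\big|\,\text{past},b\big]=\norm x_{Q^{-1}}^2+(d_b-2)\sigma_b^2x_b^2 .
\]
Every matrix of $\W$ is at most twice its diagonal. Inverting this inequality for $Q^W$ gives
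\begin{equation}\label{eq:bessel}
\sum_{b\in W}(\phi_b^Tv)^2=\sum_{b\in W}\sigma_b^2x_b^2\le2\norm x_{Q^{-1}}^2 .
\end{equation}
Thus, in conditional expectation, $\norm x_{Q^{-1}}^2$ does not increase in the first case. In the second, it is multiplied by at most $1+64/(Lm)$. The product of these factors over $m\le p$ is at most $e^{64}$. With \eqref{eq:bessel}, this gives (iii).
\end{proof}

The analysis of the regression follows the usual scheme for greedy selection \cite{daskempe,kkmm}. Adding two vertices at a time is what allows a bound in terms of $\kappa$.

\begin{lemma}\label{lem:row}
Let $z$ be the regression of $g$ at a threshold $\vartheta\ge\eps$, and $r=g-z$. Let $\zo$ be $s$-sparse with $s\ge1$, and set
\[
\delta=g-\zo,\qquad B=\vartheta\,(s+\norm g_S^2)+\norm\delta_\Sigma^2/\vartheta .
\]
Then $\pn{z-\zo}\lessapprox\pn r+B$. If $s\le k/(4\kappa L)$, then $\pn{z-\zo}-\frac12\pn r\lessapprox B$.
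\end{lemma}
\begin{proof}
If $\norm g_S^2>p$, then $\pn{z-\zo}=\pn\delta\le\sqrt{2\kappa p}\,\norm\delta_\Sigma\lessapprox B$. Assume from now on that $\norm g_S^2\le p$.

\emph{Case $s>k/(4\kappa L)$.} Let $t=k+s\lessapprox s$. By Lemma~\ref{lem:basic}(ii), there is a $2t$-sparse $r'$ with $\pn{r'}\le\pn r$ and $\norm{r'-r}_\Sigma\le\sqrt{2/t}\,\pn r$. The vector $z+r'-\zo=\delta+r'-r$ is $4t$-sparse. Lemma~\ref{lem:basic}(iv) gives $\pn{z-\zo}\lessapprox\sqrt s\,\norm\delta_\Sigma+\pn r\le B+\pn r$.

\emph{Case $s\le k/(4\kappa L)$.} Consider a current set $U$ with residual $\tilde r$. Let $U'=\operatorname{supp}\zo\setminus U$ and $W=U\cup U'$. Since $|W|\le3k$, \eqref{eq:rip} applies on $W$ when $c_0\le1/12$. Put
\[
A=\big((S_{WW})^{-1}\big)_{U'U'},\qquad Q'=(Q_*^W)_{U'U'}=\sum_eu_eu_e^T,\qquad y=(S\tilde r)_{U'},
\]
where the $u_e$ are pair vectors. Then $\frac23Q'\preceq A\preceq2\kappa Q'$. Adding all of $U'$ would decrease the criterion by $y^TAy\le2\kappa\sum_e(u_e^Ty)^2$. Adding the support of $u_e$ decreases it by at least $(u_e^Ty)^2/(u_e^TA^{-1}u_e)$, and $\sum_eu_e^TA^{-1}u_e\le\frac32s$. With $x=\norm\delta_S$, the best pair therefore decreases the criterion by at least
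\[
\big(\norm{\tilde r}_S^2-x^2\big)/(3\kappa s).
\]
Let $t_0=\lceil3\kappa sL\rceil\le k$. After $t_0$ additions, $\norm{\tilde r}_S^2-x^2\le pe^{-L}\le\vartheta^2$. Each further addition gains at least $\vartheta^2$. So the number $t$ of additions and the final residual satisfy
\[
t\le\min(k,\ t_0+1+x^2/\vartheta^2),\qquad \norm r_S^2\le x^2+3\kappa s\vartheta^2 .
\]
The vector $z-\zo=\delta-r$ is $(2t+s)$-sparse. By Lemma~\ref{lem:basic}(iv) and \eqref{eq:rip},
\[
\pn{z-\zo}\lesssim\sqrt{\kappa(t+s)}\,\big(x+\sqrt{t_0}\,\vartheta\big)\lesssim\sqrt\kappa\,\big(t_0\vartheta+\min(x^2/\vartheta,\ \sqrt k\,x)\big).
\]
By Lemma~\ref{lem:basic}(iii), either $x\lesssim\norm\delta_\Sigma$ or $x\lesssim\eps\pn\delta$. Since $\kappa k\eps^2\le c_0$, in both situations $\pn{z-\zo}-\frac13\pn\delta\lessapprox B$ for $c_0$ small enough. We conclude with $\pn\delta\le\pn r+\pn{z-\zo}$.
\end{proof}

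\subsection{Control of one iteration}
We may assume that $\beta:=\beta_D$ is finite. Let $\Ko$ attain it, and $\So=(\Ko)^{-1}$. From $\frac12Q_*\preceq\Ko\preceq2\kappa Q_*$ and \eqref{eq:rip}, we get $\Ko\in\K$. For $K\in\K$, set $\Gamma=K^{-1}$, $\Delta=K-\Ko$ and
\[
J:=\ip{\So-\Gamma,\Delta}=\tr(\Delta\So\Delta\Gamma)=\sum_i(\mu_i-1)^2/\mu_i,
\]
where the $\mu_i$ are the eigenvalues of $\So K$. Run steps 1 and 2 of Figure~\ref{fig} from $K$. Let $P$ and $T$ be the final values of $P$ and $W$, and $\A:=\E\pn{(I-P)\Delta}$.

The expression $\tr(\Delta\So\Delta\Gamma)$ explains the design of the algorithm. The clusters are adapted to $\Gamma$ and the regressions to $\Sigma$, so their errors add up to $J$, even when $K$ is spectrally far from $\Ko$.

\begin{lemma}\label{lem:step}
For every $K\in\K$, we have $\KL(K)\lesssim\beta+J$ and
\begin{equation}\label{eq:step}
\E\ip{G,\Delta}\ \ge\ \tfrac18J+M^3\eps\A-C\beta-3M^{16}D/n .
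\end{equation}
Moreover, $K=K'+K''$, where $K'$ has $\lessapprox D$ non-zero entries and $\pn{K''}\lessapprox\A$.
\end{lemma}
\begin{proof}
\emph{The signal.} Work in a basis where $\Ko=I$ and $K=\mathrm{diag}(\mu_i)$. Split $\Delta=F+R$, where $R$ keeps the indices with $\mu_i>4$. Then
\begin{equation}\label{eq:split}
\tr(F\So F\So)\le4J,\qquad R\succeq0,\qquad\ip{\So,R}\le\tfrac43J .
\end{equation}
In this basis, $\Sigma-\So$ has its eigenvalues in $[-\frac12,1]$ and squared Frobenius norm $\lesssim\beta$. Hence
\begin{equation}\label{eq:signal}
\ip{\Sigma-\Gamma,\Delta}\ge J-\tfrac23J-C\sqrt{\beta J}\ge\tfrac14J-C\beta .
\end{equation}
Likewise, $2\KL(K)=2\beta+\ip{\Sigma-\So,\Delta}+\sum_i(\mu_i-1-\log\mu_i)\lesssim\beta+J$.

\emph{The scale $\alpha$.} Let $\Pi=\mathrm{diag}((1-4/\mu_i)_+)$ in the same basis. Then $\So\preceq4\Gamma+\Pi\preceq4Q^{-1}+\Pi$ and $\ip{K,\Pi}\lesssim J$. A regular vertex therefore has $d_b(S)\lesssim d_b(\So)\lesssim1+d_b(\Pi)$. Also, $\sum_bd_b(\Pi)\le2\ip{Q^W,\Pi}\le2\ip{K,\Pi}\lesssim J$. Since the $h$ largest values are discarded, at every step
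\begin{equation}\label{eq:alpha}
\alpha^2\lesssim1+J/\sqrt D .
\end{equation}

\emph{The penalty.} At a given step, let $\zo_b=\Ko\phi_b$ have $s_b$ non-zero entries, and let $\delta_b=\Delta\phi_b=g_b-\zo_b$. Let $B_b$ be the quantity of Lemma~\ref{lem:row} with $\vartheta=\alpha\theta$, and $y_b=\min(\pn{r_b},\tau)$. Note that $\sum_by_b\ge h\tau$.

The clusters are disjoint, so $\sum_bs_b\le D$. The number of vertices with $s_b>k/(4\kappa L)$ is thus $\lessapprox\eps^2D$, hence at most $h/(4M)$ by \eqref{eq:size}. Now $f_b^T\delta_b=y_b+f_b^T(z_b-\zo_b)$. By Lemma~\ref{lem:row}, the last term is at least $-M(\tau+B_b)$ for these vertices, and at least $-\frac12y_b-MB_b$ for the others. Summing,
\begin{equation}\label{eq:gain}
\sum_bf_b^T\delta_b\ge\tfrac14\sum_by_b-M\sum_bB_b .
\end{equation}
Define the following sums over the steps of the elimination:
\[
Y=\E\sum_{\text{steps}}\frac\alpha m\sum_by_b,\qquad\B=\E\sum_{\text{steps}}\frac\alpha m\sum_bB_b .
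\]
By Lemma~\ref{lem:elim}(iii) and $Q^{-1}\preceq4\kappa\Gamma$, at each step
\[
\E\sum_b\norm{\delta_b}_\Sigma^2\lesssim\tr(\Delta\Sigma\Delta Q^{-1})\lessapprox J,\qquad
\E\sum_b\norm{g_b}_S^2\lesssim\tr(KSKQ^{-1})\lessapprox p\le D .
\]
With \eqref{eq:alpha} and $\sum1/m\le L$, we obtain
\begin{equation}\label{eq:B}
\B\lessapprox\theta D+\theta\sqrt D\,J+J/\theta .
\end{equation}
By telescoping, $(I-P)\Delta=\sum_{\text{steps}}w\,\delta_b^T/\sigma_b$, where $b$ is the eliminated vertex. This vertex is regular and not frozen. So $\E[\norm w_S\,|\,\text{past},b]\le\sigma_b\sqrt{d_b(S)}\le\sigma_b\alpha$, and $\pn{r_b}=y_b$. Lemma~\ref{lem:row} then gives $\pn{\delta_b}\lessapprox y_b+B_b$. By Lemma~\ref{lem:elim}(ii),
\begin{equation}\label{eq:A}
\A\lessapprox Y+\B .
\end{equation}

\emph{The noise.} For the analysis only, run two independent eliminations of $Q_*$ with budget $|T|$, freezing $T$ at every step. Let $P',P''$ be their final matrices and $U$ the union of their final sets. Then $|U|\le4hL^2\lessapprox\sqrt D$, and \eqref{eq:event} applies to $U$. Write $\Delta=\Delta_1+\Delta_2$, with
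\[
\Delta_1=(I-P')\Delta+P'\Delta(I-P'')^T,\qquad\Delta_2=P'\Delta P''^T .
\]
By Lemma~\ref{lem:elim}, $P'$ maps pair vectors to pair vectors, and $\E\,P'^T\Sigma P'\preceq C\kappa\Sigma$ conditionally on the first elimination. The same holds for $P''$. Multiplying by either matrix thus increases $\pn\cdot$ by a factor $\lessapprox1$ in expectation. Both fix the range of $P$, so $I-P'=(I-P')(I-P)$ and $I-P''=(I-P'')(I-P)$. As $\Delta$ is symmetric, it follows that
\[
\E\pn{\Delta_1}\lessapprox\A .
\]
The matrix $\Delta_2$ is supported in $U\times U$. A suitable realisation of $K'=\Ko+\Delta_2$ and $K''=\Delta_1$ gives the decomposition in the lemma.

Next, write $R=\sum_iv_iv_i^T$. The matrix in \eqref{eq:event} has Frobenius norm at most $\eps|U|$, so
\[
|\ip{S-\Sigma,\Delta_2}|\le\eps|U|\,\norm{\Sigma^{1/2}P'FP''^T\Sigma^{1/2}}_F+\eps\sqrt{|U|}\sum_i\norm{P'v_i}_\Sigma\norm{P''v_i}_\Sigma .
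\]
By independence and \eqref{eq:split}, the Frobenius norm here has expectation $\lessapprox\sqrt J$, and the sum has expectation $\lessapprox J$. Using \eqref{eq:rip} for $\Delta_1$, we get
\begin{equation}\label{eq:noise}
|\ip{S-\Sigma,\Delta}|\lessapprox\eps\A+\eps\sqrt{DJ}+\eps D^{1/4}J .
\end{equation}

\emph{Conclusion.} By \eqref{eq:gain} and \eqref{eq:A}, the penalty contributes at least $\lambda(Y/4-M\B)\ge\lambda\A/(4M)-2M\lambda\B$ to $\E\ip{G,\Delta}$. With \eqref{eq:signal}, \eqref{eq:B} and \eqref{eq:noise},
\[
\E\ip{G,\Delta}\ge\frac J4-C\beta+\Big(\frac{M^4}4-M\Big)\eps\A-M\eps\sqrt{DJ}-M\eps D^{1/4}J-2M^{15}\eps^2\big(D+\sqrt D\,J\big)-\frac{2J}M .
\]
We have $M\eps\sqrt{DJ}\le J/M+M^3\eps^2D$. By \eqref{eq:size}, the negative multiples of $J$ then total at most $5J/M\le J/8$. This proves \eqref{eq:step}.
\end{proof}

\subsection{From the last matrix to a sparse graph}\label{sec:round}
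The decomposition in Lemma~\ref{lem:step} is not known to the algorithm. The rounding finds a sparse matrix without it, using the theorem of Fakcharoenphol, Rao and Talwar \cite{frt}:

\smallskip\noindent\emph{For a metric $d$ on $t\ge2$ points, one can sample in polynomial time nested partitions indexed by $i\in\mathbb Z$, going from singletons to the whole set, such that blocks of level $i$ have diameter at most $2^i$. The first level $i(x,y)$ at which $x\ne y$ share a block satisfies $\E\,2^{i(x,y)}\lesssim d(x,y)\log t$.}\smallskip

Apply this to the $2p$ points $\pm e_a/\sqrt{S_{aa}}$ with the norm $\norm\cdot_S$. In the tree of distinct blocks, a singleton is represented by its point, and any other block inherits the representative of one largest child. The other children are called \emph{light}. For a light block $E$, let $w_E$ be its representative minus that of its parent; this is a pair vector. Let $\chi_E$ be the linear form equal to $(\mathbf 1_E(x)-\mathbf 1_E(-x))/2$ at each of the $2p$ points $x$. Three properties follow.
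\begin{itemize}
\item $v=\sum_E\chi_E(v)w_E$ for all $v$, by telescoping from $x$ and from $-x$ to the root.
\item Each $e_a$ has $\lesssim L$ non-zero coefficients, since a light block has at most half the size of its parent.
\item $\E\sum_E|\chi_E(w)|\,\norm{w_E}_S\lesssim L\norm w_S$ for every pair vector $w$. For a difference $x-y$ of two points, the sum is $\lesssim2^{i(x,y)}+2^{i(-x,-y)}$. Any pair vector is a combination of some $x-y$ and $x-(-y)$, which are orthogonal for $S$.
\end{itemize}
Two independent copies of this expansion, for the rows and the columns, give $K=\sum_ic_i\zeta_i\zeta_i'^T$, where $\zeta_i,\zeta_i'$ are pair vectors of unit $S$-norm. Put
\[
A_i=\sym(\zeta_i\zeta_i'^T),\qquad V_i=\zeta_i\zeta_i^T+\zeta_i'\zeta_i'^T,\qquad\pi_i=\min(1,|c_i|/\eps),\qquad\gamma=32L .
\]
Discard the indices with $c_i=0$. With independent Bernoulli variables $b_i$ of means $\pi_i$, the \emph{rounding} of $K$ is
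\[
\widehat K=\sum_ib_i\Big(\frac{c_i}{\pi_i}A_i+\gamma\eps^2V_i\Big),
\]
the $b_i$ being redrawn until $\widehat K\succeq K/2$. This is importance sampling as in spectral sparsification \cite{ss}. The terms $V_i$ preserve positivity in the presence of hubs.

\begin{lemma}\label{lem:round}
For $K\in\K$, each draw succeeds with probability at least $1/2$, and
\[
\E\,\#\{\text{edges of }\widehat K\}\lesssim M(D+\A/\eps),\qquad\E\,\KL(\widehat K)\lesssim\beta+J+M^2(\eps^2D+\eps\A).
\]
\end{lemma}
\begin{proof}
Let $\pi=\sum_i\pi_i$. The coefficients $c_i$ are linear in $K$. In the decomposition of Lemma~\ref{lem:step}, $K'$ has $\lessapprox D$ non-zero coefficients, and those of $K''$ have expected absolute sum $\lessapprox\A$. Hence $\E\pi\le M(D+\A/\eps)$. We now condition on the partitions.

Write $\widehat K=K+Z+V$, with $Z=\sum_i(b_i/\pi_i-1)c_iA_i$ and $V=\gamma\eps^2\sum_ib_iV_i$. Let a bar denote the map $A\mapsto\Gamma^{1/2}A\Gamma^{1/2}$. Since $K\in\K$, we have $\norm{\zeta_i}_\Gamma,\norm{\zeta_i'}_\Gamma\le2$. So $\bar A_i^2\preceq2\bar V_i$ and $\bar V_i\preceq8I$.

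For $\pi_i<1$, let $X_i=b_i(c_i\bar A_i/\pi_i+\gamma\eps^2\bar V_i)$. As $|c_i|/\pi_i=\eps$ and $\gamma\eps\le1/2$, we get $X_i^2\preceq8\eps^2b_i\bar V_i$ and $\norm{\gamma X_i/8}_{\mathrm{op}}\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$,
\[
\E\,e^{-\gamma X_i/8}\preceq I-\gamma c_i\bar A_i/8\preceq e^{-\gamma c_i\bar A_i/8}.
\]
Independent symmetric matrices $H_i$ satisfy $\E\tr\exp(\sum H_i)\le\tr\exp(\sum\log\E e^{H_i})$ \cite[Lemma 3.4]{tropp}. As the logarithm is operator monotone, this gives
\[
\E\tr\exp\Big(-\frac\gamma8\sum_{\pi_i<1}(X_i-c_i\bar A_i)\Big)\le p .
\]
The sum in the exponent is at most $\bar Z+\bar V$. So a draw fails with probability at most $pe^{-\gamma/16}\le1/2$. Conditioning on success at most doubles the expectation of a non-negative variable. Each retained term creates at most six edges, which gives the first bound.

Let $\psi(x)=x-\log(1+x)$. Then
\[
2\KL(\widehat K)-2\KL(K)=\ip{\Sigma-\Gamma,Z+V}+\tr\psi(\bar Z+\bar V).
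\]
If $v\ge0$ and $z+v\ge-1/2$, then $\psi(z+v)\le\min((z+v)^2,|z+v|)\le4z^2+2v$. Apply this to the diagonal entries of $\bar Z$ and $\bar V$ in an eigenbasis of $\bar Z+\bar V$. On success, the right-hand side above is at most
\[
|\ip{\Sigma-\Gamma,Z}|+\ip{\Sigma,V}+4\norm{\bar Z}_F^2+2\tr\bar V .
\]
The last three terms have expectation $\lesssim L\eps^2\pi$. For the first, $\Sigma-\Gamma=(\Sigma-\So)+\So\Delta\Gamma$ gives $\ip{\Sigma-\Gamma,A_i}^2\lesssim\beta+J$. The centred variable $\ip{\Sigma-\Gamma,Z}$ thus has variance $\lesssim\eps^2\pi(\beta+J)$, and expected modulus $\lesssim\eps^2\pi+\beta+J$. With $\KL(K)\lesssim\beta+J$, this gives the second bound.
\end{proof}

\subsection{Proof of the oracle bound}
\begin{proof}[Proof of Theorem~\ref{thm}]
For $K,K'\in\K$, and $Q\in\W$ with $Q\preceq K\preceq4\kappa Q$,
\[
\ip{K,K'^{-1}}\le4\kappa\ip{Q,K'^{-1}}\le16\kappa\ip{Q,S}\lessapprox p .
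\]
So $\K$ has diameter $\lessapprox p$ for $\norm\cdot_{(1)}$. Also $J\lessapprox p$, hence $\alpha^2\lessapprox p$.

We bound $G$ in the dual norm $\norm G_{(1)}^*=\norm{K_1^{1/2}GK_1^{1/2}}_F$. The part $S-K^{-1}$ has norm $\lessapprox p$. Let $Q_1=\sum_eu_eu_e^T\in\W$ satisfy $Q_1\preceq K_1\preceq4\kappa Q_1$. Then
\[
\norm{f_b}_{K_1}^2\le4\kappa\sum_e(u_e^Tf_b)^2\le4\kappa\ip{Q_1,S}\lessapprox p .
\]
At each step, $\E\sum_b\norm{\phi_b}_{K_1}^2\lessapprox p$ by Lemma~\ref{lem:elim}(iii). The term added to $G$ at that step thus has root mean square norm $\lessapprox p^{3/2}/\sqrt m$. Summing over the steps, $\E(\norm G_{(1)}^*)^2\lessapprox p^4$.

Step 3 of Figure~\ref{fig} is a projected step of size $1/(p^3n)$. Projections on $\K$ do not increase the distance to $\Ko$. Expanding squares and telescoping, as in \cite{zinkevich}, gives
\[
\frac1N\sum_{i=1}^N\E\ip{G_i,K_i-\Ko}\le\frac{p^3n}{2N}\norm{K_1-\Ko}_{(1)}^2+\frac{\max_i\E(\norm{G_i}_{(1)}^*)^2}{2p^3n}\lessapprox\frac pn .
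\]
This does not require the $G_i$ to be gradients of a fixed function. Apply \eqref{eq:step} conditionally on each $K_i$. The uniformly drawn iterate then satisfies
\[
\E\big[J+M^3\eps\A\big]\lesssim\beta+M^{16}D/n .
\]
Since $1/n\le\eps^2\le M/n$, Lemma~\ref{lem:round} gives \eqref{eq:kl} and \eqref{eq:edges}:
\[
\boxed{\ \E\,\KL(\widehat K)\lesssim\beta+M^{16}D/n,\qquad\E\,\#\{\text{edges of }\widehat K\}\lesssim n\beta+M^{16}D .\ }
\]
Finally, $\W$ is the set of sums of positive semidefinite $2\times2$ blocks. The last constraint in $\K$ says that some $\Gamma'\succeq K^{-1}$ has all its $2\times2$ principal blocks below those of $4S$. So every optimisation is a semidefinite program of polynomial size or a least squares problem, and there are polynomially many of them.
\end{proof}

\subsection{Lower bounds for the classical methods}
\begin{proof}[Proof of Proposition~\ref{prop}]
With $y=(x_{a'}-x_a)/\nu$, the quadratic form of $\Sigma^{-1}$ on a block is $x_a^2+y^2+\sum_i(x_i-y/\sqrt\ell)^2$. Its ratio to the form $x_a^2+y^2+\sum_ix_i^2$, which belongs to $\W$, lies between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. So $\kappa(\Sigma^{-1})\le7$.

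Let $\Sigma'$ be obtained from $\Sigma$ by setting the twin--leaf covariances to zero. Then $\det\Sigma'=2^q\det\Sigma$, and $\norm w_\Sigma^2\ge(1-\nu)\norm w_{\Sigma'}^2$ for pair vectors. If $K\in\W$, or if $K$ has no twin--leaf edge, then $\ip{\Sigma,K}\ge(1-\nu)\ip{\Sigma',K}$. Minimising $(1-\nu)\ip{\Sigma',K}-\log\det K$ over all $K\succ0$ gives, for small $\nu$,
\[
2\KL(K)\ge q\log2+p\log(1-\nu)\ge q/2 .
\]
This proves (i). For (ii), it remains to show that on both paths, a graph with a twin--leaf edge contains all the leaf--leaf edges of every block.

\emph{Forward selection.} Suppose that every edge so far joins two twins, or two leaves, of the same block. An edge of any other type joins two connected components. Its gain is then the mutual information of its endpoints, which is at most $\nu^2$. The marginal precision matrix of the leaves of a block is $I-\mathbf 1\mathbf 1^T/(2\ell)$, which has no zero entry. If their graph is incomplete, the fitted covariance is therefore wrong on some missing edge, and that edge has a positive gain. There are finitely many graphs on $\ell$ leaves, so this gain is bounded below independently of $\nu$. For small $\nu$, no edge of another type is chosen until all leaf graphs are complete.

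\emph{Graphical lasso.} The solution $K=\Gamma^{-1}$ is unique. It is characterised by $\Gamma_{ii}=\Sigma_{ii}$ and $|\Gamma_{ij}-\Sigma_{ij}|\le\rho$, with $\Gamma_{ij}=\Sigma_{ij}+\rho\operatorname{sign}K_{ij}$ on the edges. It splits over the blocks and is invariant under permutations of the leaves of a block. If $\rho\ge\nu/\sqrt\ell$, it also splits between twins and leaves.

Let $\rho<\nu/\sqrt\ell$, and suppose that a leaf--leaf edge of some block is missing. By symmetry, all edges between its leaves are missing. Under $\Gamma$, the covariance of two leaves is then the variance $v$ of the regression of a leaf $i$ on the twins. We must have $v\ge1/\ell-\rho$. The vector $c=(\Gamma_{ai},\Gamma_{a'i})$ satisfies $|c_1|\le\rho$ and $|c_2|\le\nu/\sqrt\ell+\rho$.

If $K_{ai}K_{a'i}>0$, the two regression coefficients $x$ have the same sign. As $\Gamma_{aa'}>0$, we get $x^Tx\le v=x^Tc$. So $v\le c^Tc\le5\nu^2/\ell$, which is too small.

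Otherwise, $K_{aa'}$ is the sum of $\ell K_{ai}K_{a'i}/K_{ii}\le0$ and of the off-diagonal entry of the marginal precision of the twins, which is negative. Hence $\Gamma_{aa'}=1-\rho$. With $\rho'=\rho(2-\rho)$,
\[
v\le\rho^2+\frac{(\nu/\sqrt\ell+\rho')^2}{\nu^2+\rho'}=\frac1\ell+\rho^2-\rho'\,\frac{1/\ell-2\nu/\sqrt\ell-\rho'}{\nu^2+\rho'} .
\]
The last fraction tends to infinity as $\nu\to0$, uniformly in $\rho<\nu/\sqrt\ell$. So $v<1/\ell-\rho$ for small $\nu$, a contradiction.
\end{proof}

\end{document}
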